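# STAIRCASE INEQUALITIES AND AN INTERLACING CRITERION FOR FACETS OF THE INDEPENDENCE SYSTEM POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fouilhoux, Labbé, Mahjoub, and Yaman coupled a weighted inequality on one part of an independence system with a rank inequality on the other part. They gave sufficient conditions for the result to define a facet when the second part is independent. We embed their inequality in a family of staircase inequalities, which use a chain of subsets in each part. For every independence system and all nonnegative weights, a staircase inequality defines a facet only if two sequences of numbers interlace. Interlacing is also sufficient under a dimension condition, which holds when every block of the chains carries a facet. For the original inequality the criterion is exact, whether or not the second part is independent. When the two parts are matroids linked by an arbitrary monotone rule on cardinalities, we determine all facets of the polytope. On a ground set $V$, the largest possible number of distinct coefficients in such a facet is $\Theta(|V|^{2/3})$, and some of these facets cannot be obtained by sequential lifting.

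**Key words.** polyhedral combinatorics, independence system polytope, lifting, nonrank facets, matroids

**AMS subject classifications.** 90C10, 90C27, 90C57

## 1. Introduction

An *independence system* on a finite set $V$ is a nonempty family of subsets of $V$, called *independent*, that is closed under taking subsets. We represent it by the hypergraph $H$ of its minimal dependent sets. The *independence system polytope* $P(H)$ is the convex hull of the incidence vectors of the independent sets. Stable set, knapsack, and matroid polytopes are special cases.

This paper is concerned with facets of $P(H)$ that combine inequalities on the two parts of a partition $V=V_1\cup V_2$. Let $a$ be a nonnegative weight vector on $V_1$. For an independent set $J\subseteq V_2$, let $\varphi(J)$ be the largest weight of a set $S\subseteq V_1$ such that $S\cup J$ is independent. Let $\beta$ be the largest cardinality of an independent subset of $V_2$, let $\alpha=\varphi(\emptyset)$, and let $\alpha'$ be the largest value of $\varphi(J)$ with $|J|=\beta$. Fouilhoux, Labbé, Mahjoub, and Yaman [6, Theorem 3.1] prove the validity of

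$$\sum_{i\in V_1}a_ix_i+(\alpha-\alpha')\Big(\sum_{j\in V_2}x_j-\beta+1\Big)\le\alpha. \tag{1}$$

Their facet results [6, Theorems 3.2 and 3.3] assume that $V_2$ is independent and that $\varphi(V_2\setminus\{j\})=\alpha$ for all $j\in V_2$. They also assume that $a$ defines a facet on $V_1$ once $V_2$, or a suitable set $V_2\setminus\{j\}$, is forced into the solution. Both proofs use sequential lifting in the sense of Padberg [9] and Wolsey [13].

Simultaneous lifting is studied in general by Zemel [15]. Easton and Hooker [4] lift sets of variables into knapsack cover inequalities, and circuit inequalities of independence systems are treated in [2]. Conforti and Laurent [3] write an independence system as a union of matroids and obtain a system of inequalities containing all facets. They bound the number of distinct coefficients of a facet by the number of matroids, and they characterize the facets for a union of two matroids. Balas, Bockmayr, Pisaruk, and Wolsey [1] extend this line of work to unions of polymatroids. Weismantel [12] describes the knapsack polytope with two distinct weights, and Maurras and Stephan [8] describe the polytope of one matroid with restricted cardinalities. Xu, Adams, and Gupte [14] sort coefficients to obtain facet conditions for envelopes of symmetric multilinear polynomials.

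We extend the three theorems of [6] as follows.

- We replace each of $V_1$ and $V_2$ in (1) by a chain of subsets, and we allow nonnegative weights on both parts. The resulting *staircase inequalities* are valid for every hypergraph. They define facets only if an interlacing condition holds, and the converse is true under a dimension condition that we call rigidity (Theorem 3.2). This gives a procedure that merges any number of facets, rank or not, into one facet (Corollary 3.9).
- We give necessary and sufficient conditions for (1) to define a facet, with no assumption on $V_2$ (Theorem 3.4 for $\alpha>\alpha'$ and Lemma 2.2 for $\alpha=\alpha'$).
- Suppose that both parts induce matroids and interact only through the two cardinalities. We then determine all facets of $P(H)$ (Theorem 4.2). These systems can require arbitrarily many matroids in the decomposition of [3]. They include the knapsack problems of [12], and the extensions of [6, section 3.2] applied to a matroid. Their facets have $O(|V|^{2/3})$ distinct coefficients, and this order is attained by facets that sequential lifting cannot produce (Theorems 4.3 and 4.4).

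Three ingredients are classical. Bounding a linear function through the ranks of its level sets goes back to Edmonds [5]; for unions of matroids see [1, 3]. The interlacing condition is that of Schoenberg and Whitney [10] for spline interpolation. The exponent $2/3$ comes from Jarník's argument on convex lattice polygons [7]. The new step is to place the breakpoints of both chains on one common scale. On that scale the facet question becomes an interpolation question for a single piecewise linear function.

Section 2 fixes the notation and contains two lemmas. Section 3 treats arbitrary hypergraphs, and section 4 treats compositions of two matroids. Section 5 lists some open questions.

## 2. Definitions and notation

Throughout, $V_1$ and $V_2$ are nonempty and partition $V$. For $I\subseteq V$ we put $I_1=I\cap V_1$ and $I_2=I\cap V_2$. The subhypergraph induced by $S$ is $H(S)$, and the incidence vector of $S$ is $\chi^S$; we write $\chi^j$ for $\chi^{\{j\}}$. For a vector $a$, let $a(S)=\sum_{i\in S}a_i$, and let $a^S$ agree with $a$ on $S$ and vanish elsewhere. We denote by $r_a(S)$ the largest weight, and by $r(S)$ the largest cardinality, of an independent subset of $S$.

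All singletons are assumed to be independent, so $P(H)$ has full dimension. The facets $x_i\ge0$ are called *trivial*. Every other facet-defining inequality $cx\le\gamma$ has $c\ge0$ and $\gamma>0$.

Let $cx\le\gamma$ be valid, with $c\ne0$. An independent set $I$ is *tight* if $c(I)=\gamma$. An *equation* is a pair $(e,\delta)\in\mathbb R^V\times\mathbb R$ such that $e(I)=\delta$ for all tight $I$. The equations form a linear space. If the face is nonempty, the dimension of this space is the codimension of the face. The inequality defines a facet exactly when every equation is a multiple of $(c,\gamma)$.

*Remark* 2.1. If $\gamma>0$ and some $e\neq0$ satisfies $e(I)=0$ for all tight $I$, then $cx\le\gamma$ does not define a facet.

The first lemma deals with inequalities that involve only one part.

**LEMMA 2.2.** *Let $cx\le\gamma$ be valid, where $\gamma>0$ and $c\ne0$ vanishes on $V_2$. It defines a facet of $P(H)$ if and only if it defines a facet of $P(H(V_1))$ and every node of $V_2$ lies in a tight set.*

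*Proof.* If $I$ is tight, so is $I_1$. Hence every equation for $H(V_1)$ is an equation for $H$. Together with Remark 2.1 this gives necessity. Conversely, let $(e,\delta)$ be an equation and let $j\in V_2$. Comparing a tight set $I\ni j$ with the tight set $I\setminus\{j\}$ gives $e_j=0$. Thus $(e,\delta)$ is an equation for $H(V_1)$, and so it is a multiple of $(c,\gamma)$. □

Let $N\ge0$. A finite set $T\subset\mathbb R$ *interlaces* a sequence $z_1\le\dots\le z_N$ if the $z_i$ are distinct and $T$ contains numbers $t_0<\dots<t_{N+1}$ with

$$t_{i-1}<z_i<t_{i+1}\qquad(i=1,\dots,N). \tag{2}$$

For $N=0$ this means $|T|\ge2$. The next lemma is the piecewise linear case of the theorem of Schoenberg and Whitney [10]. We include a proof.

**LEMMA 2.3.** *The functions $1,\ v,\ \min\{v,z_1\},\dots,\min\{v,z_N\}$ of the variable $v$ are linearly independent on $T$ if and only if $T$ interlaces $z_1,\dots,z_N$.*

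*Proof.* Suppose that the functions are independent. Then the $z_i$ are distinct, and the functions remain independent on some points $t_0<\dots<t_{N+1}$ of $T$. They therefore span all functions on any subset of these points. If $z_i\ge t_{i+1}$, then on the $i+2$ points $t_0,\dots,t_{i+1}$ we have $\min\{v,z_j\}=v$ for $j\ge i$, so the span has dimension at most $i+1$. If $z_i\le t_{i-1}$, then on the $N-i+3$ points $t_{i-1},\dots,t_{N+1}$ the functions $\min\{v,z_j\}$ with $j\le i$ are constant, so the span has dimension at most $N-i+2$. Both cases are impossible, which proves (2).

For the converse we show, by induction on $N$, that a linear combination $h$ vanishing at $t_0,\dots,t_{N+1}$ vanishes on $\mathbb R$. Its coefficients are then zero, because the $z_i$ are distinct. Put $z_0=-\infty$ and $z_{N+1}=+\infty$, so that $h$ is affine between consecutive $z_i$.

Let $i\geq0$ be the least index with $t_{i+1}\le z_{i+1}$. The interval from $z_i$ to $z_{i+1}$ contains $t_i$ and $t_{i+1}$, so $h$ vanishes on it. For $j=i-1,\dots,0$ in turn, $h$ vanishes at $z_{j+1}$ and at $t_j\in(z_j,z_{j+1})$. Hence $h=0$ to the left of $z_{i+1}$, and we are done if $i=N$. Otherwise, on $[z_{i+1},\infty)$ the function $h$ agrees with a combination that uses only the breakpoints $z_{i+2},\dots,z_N$. Its zeros $z_{i+1}<t_{i+2}<\dots<t_{N+1}$ interlace these breakpoints, and induction applies. □

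## 3. Staircase inequalities and composition procedures

In this section $H$ is an arbitrary hypergraph. We first prove the general criterion, then specialize it to (1), and finally derive composition procedures.

### 3.1. The interlacing criterion

Fix $a\in\mathbb R^V_+$ and let

$$D=\{(a(I_1),a(I_2)): I\text{ independent}\}.$$

Take $m,n\ge1$ and two chains

$$\emptyset=A_0\subset A_1\subset\dots\subset A_m\subseteq V_1,\qquad \emptyset=B_0\subset B_1\subset\dots\subset B_n\subseteq V_2,$$

such that both sequences $\alpha_k=r_a(A_k)$ and $\beta_l=r_a(B_l)$ increase strictly from $\alpha_0=\beta_0=0$. The sets $A_k\setminus A_{k-1}$ and $B_l\setminus B_{l-1}$ are the *blocks*. Given positive multipliers $\lambda_k$ and $\mu_l$, define

$$f(p)=\sum_{k=1}^m\lambda_k\min\{p,\alpha_k\},\qquad g(q)=\sum_{l=1}^n\mu_l\min\{q,\beta_l\},\qquad \gamma=\max_{(p,q)\in D}\big(f(p)+g(q)\big).$$

Note that $\gamma>0$. The associated *staircase inequality* is

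$$\sum_{k=1}^m\lambda_k\sum_{i\in A_k}a_ix_i+\sum_{l=1}^n\mu_l\sum_{j\in B_l}a_jx_j\le\gamma. \tag{3}$$

We write it as $cx\le\gamma$.

**THEOREM 3.1.** *Inequality (3) is valid for $P(H)$. An independent set $I$ with $p=a(I_1)$ and $q=a(I_2)$ is tight if and only if $f(p)+g(q)=\gamma$ and*

$$a(I\cap A_k)=\min\{p,\alpha_k\},\qquad a(I\cap B_l)=\min\{q,\beta_l\}\qquad\text{for all }k,l. \tag{4}$$

*Proof.* For an independent set, the relations (4) hold with $\le$. Adding them with the positive multipliers gives $c(I)\le f(p)+g(q)\le\gamma$, and the condition for equality follows. □

The *level* of a tight set $I$ is $v(I)=c(I_1)$. In the notation of the theorem, $v(I)=f(p)=\gamma-g(q)$. Let $T$ be the set of all levels, and put

$$u_k=f(\alpha_k),\qquad w_l=\gamma-g(\beta_l).$$

The *breakpoints* are the $N=m+n-2$ numbers $u_1,\dots,u_{m-1},w_1,\dots,w_{n-1}$, listed together in nondecreasing order. We call (3) *interlaced* if $T$ interlaces the breakpoints.

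Let $L$ be the span of the vectors $\chi^I-\chi^{I'}$, where $I$ and $I'$ are tight sets of the same level. The proof below shows that $\dim L\le|V|-m-n$. We call (3) *rigid* if equality holds. Rigidity says that comparisons within a level determine the coefficients up to one factor for each block. Interlacing then decides whether these factors are determined too.

**THEOREM 3.2.** *The following hold for every staircase inequality.*

(i) *If it defines a facet of $P(H)$, then it is interlaced. In particular, $|T|\ge m+n$.*

(ii) *If it is rigid, then it defines a facet if and only if it is interlaced.*

(iii) *If $|T|\le m+n$, then it defines a facet if and only if it is rigid and interlaced.*

*Proof.* Let $U$ be the span of the vectors $a^C$, where $C$ runs through the blocks. These vectors have disjoint supports, and they are nonzero because the $\alpha_k$ and $\beta_l$ increase strictly. Hence $\dim U=m+n$. On each block $c$ is a positive multiple of $a$. So $c\in U$, and the vectors $c^{A_1},\dots,c^{A_m},c^{B_1},\dots,c^{B_n}$ form a basis of $U$.

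Let $I$ be tight, with level $v$ and with $p=a(I_1)$. By (4) and the monotonicity of $f$,

$$c(I\cap A_k)=\sum_{j=1}^m\lambda_j\min\{p,\alpha_j,\alpha_k\}=f(\min\{p,\alpha_k\})=\min\{v,u_k\}. \tag{5}$$

The same computation on $V_2$ gives

$$c(I\cap B_l)=\min\{\gamma-v,\gamma-w_l\}=\gamma-v-w_l+\min\{v,w_l\}. \tag{6}$$

For $k=m$ and $l=n$ these values are simply $v$ and $\gamma-v$.

Thus, for $e\in U$, the value $e(I)$ depends only on the level of $I$. It follows that $L\subseteq U^\perp$, and that rigidity means $L^\perp=U$. It also follows that there is a linear map

$$\Phi:U\times\mathbb R\to\mathbb R^T,\qquad \Phi(e,\delta)\big(v(I)\big)=e(I)-\delta.$$

Its kernel consists of the equations with $e\in U$. By (5) and (6), its image is spanned by the $m+n$ functions $1$, $v$, and $\min\{v,z\}$, where $z$ runs through the breakpoints. The domain has dimension $m+n+1$, so Lemma 2.3 yields

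$$\dim\ker\Phi=1\iff\text{(3) is interlaced}. \tag{7}$$

If (3) defines a facet, then $\ker\Phi$ is spanned by $(c,\gamma)$. This proves (i).

Every equation $(e,\delta)$ has $e\in L^\perp$. If (3) is rigid, all equations therefore lie in $\ker\Phi$, and (7) proves (ii).

For (iii) it remains to show that a facet with $|T|=m+n$ is rigid. In this case $\Phi$ is onto, by (7). Let $e\in L^\perp$. Then $e(I)$ depends only on the level of the tight set $I$. So there is $(e',\delta)\in U\times\mathbb R$ with $e(I)=e'(I)-\delta$ for all tight $I$. The pair $(e'-e,\delta)$ is an equation, so $e'-e$ is a multiple of $c$. Hence $e\in U$. □

*Remark* 3.3. The bound on $|T|$ in (iii) cannot be dropped. Consider the stable set facet $x(V)\le2$ of the cycle $1,2,3,4,5$, with $V_1=\{1,3\}$, unit weights, and $m=n=1$. It has five tight sets on three levels, so $\dim L=2<|V|-2$.

### 3.2. An exact criterion for inequality (1)

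We use the notation of section 1. If $\alpha=\alpha'$ and $a\ne0$, then (1) is covered by Lemma 2.2. We therefore assume that $\alpha>\alpha'$.

Give every node of $V_2$ weight one, and take $A_1=V_1$, $B_1=V_2$, $\lambda_1=1$, and $\mu_1=\alpha-\alpha'$. The maximum defining $\gamma$ is attained at $(\alpha',\beta)$, so (3) becomes (1). Its levels belong to $\{\alpha',\alpha\}$, and Theorem 3.2(iii) applies. We now express the criterion in terms of the two parts separately.

Let $\mathcal J$ be the family of independent sets $J\subseteq V_2$ for which

$$|J|=\beta\text{ and }\varphi(J)=\alpha',\qquad\text{or}\qquad |J|=\beta-1\text{ and }\varphi(J)=\alpha .$$

Call $S\subseteq V_1$ *optimal for $J$* if it attains $\varphi(J)$. The tight sets of (1) are the sets $S\cup J$ with $J\in\mathcal J$ and $S$ optimal for $J$. Fix one optimal set $S_J$ for each $J\in\mathcal J$, and define two subspaces of $\mathbb R^{V_1}$:

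$$L_1=\operatorname{span}\{\chi^S-\chi^{S_J}: J\in\mathcal J,\ S\text{ optimal for }J\},$$

$$L_2=\Big\{\sum_{J\in\mathcal J}\theta_J\chi^{S_J}:\ \sum_J\theta_J=0,\ \sum_J\theta_J\chi^J=0\Big\}.$$

Let $d$ be the dimension of the affine hull of $\{\chi^J:J\in\mathcal J\}$.

**THEOREM 3.4.** *Let $\alpha>\alpha'$. The face defined by (1) has dimension $d+\dim(L_1+L_2)$. It is a facet if and only if $d=|V_2|$ and $\dim(L_1+L_2)=|V_1|-1$.*

*Proof.* Write an equation as $(e_1,e_2,\delta)$, with $e_i\in\mathbb R^{V_i}$. A vector $e_1$ extends to an equation exactly when two conditions hold. It must be constant on the optimal sets for each $J\in\mathcal J$, and $J\mapsto e_1(S_J)$ must be the restriction of an affine function of $\chi^J$. These conditions say that $e_1\perp L_1$ and $e_1\perp L_2$. The equations with $e_1=0$ form a space of dimension $|V_2|-d$. Hence the space of all equations has dimension

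$$\big(|V_1|-\dim(L_1+L_2)\big)+\big(|V_2|-d\big).$$

The first term is at least one, since the nonzero weight vector on $V_1$ extends to an equation. Both claims follow. □

**COROLLARY 3.5.** *Let $\alpha>\alpha'$.*

(i) *Suppose that the optimal sets for some $J\in\mathcal J$ span an affine space of dimension $|V_1|-1$. Then (1) defines a facet if and only if $d=|V_2|$.*

(ii) *Suppose that $V_2$ is independent. Then (1) defines a facet if and only if $\varphi(V_2\setminus\{j\})=\alpha$ for all $j\in V_2$ and $\dim L_1=|V_1|-1$.*

*Proof.* In (i), $L_1$ already has dimension $|V_1|-1$. In (ii), $\mathcal J$ consists of $V_2$ and some of the sets $V_2\setminus\{j\}$. Their incidence vectors are affinely independent. So $L_2=\{0\}$, and $d=|V_2|$ exactly when all these sets occur. □

For $\alpha>\alpha'$, Theorems 3.2 and 3.3 of [6] are cases of (ii) in which a single set $J$ supplies all of $L_1$. This set is $V_2$ in the first theorem and one of the sets $V_2\setminus\{j\}$ in the second. In general, several sets $J$ can contribute.

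*Example* 3.6. Let $V_1=\{1,2,3,4\}$ and $V_2=\{5\}$, with unit weights. Let the maximal independent sets be $123$, $124$, $134$, $125$, $235$, and $45$. Inequality (1) reads $x(V)\le3$. The optimal sets are $123,124,134$ for $J=\emptyset$, and $12,23$ for $J=\{5\}$. Neither family spans a hyperplane of $\mathbb R^{V_1}$, so neither theorem of [6] applies to this partition. Together they give $\dim L_1=3$, and the inequality defines a facet.

### 3.3. Applications: Composition procedures

Rigidity can be checked one block at a time. The hypothesis of the next corollary holds when, on each block, $a$ defines a facet of the full-dimensional polytope obtained by fixing all other variables as in some tight set.

**COROLLARY 3.7.** *Let $A_m=V_1$ and $B_n=V_2$. Suppose that for each block $C$ there is a tight set $I$ such that*

$$\{\chi^S: S\subseteq C,\ a(S)=a(I\cap C),\ S\cup(I\setminus C)\text{ independent}\}$$

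*spans an affine space of dimension $|C|-1$. Then (3) defines a facet if and only if it is interlaced.*

*Proof.* The sets $S\cup(I\setminus C)$ are tight and have the level of $I$. So $L$ contains a subspace of dimension $|C|-1$ supported on $C$. Summing over the blocks shows that (3) is rigid, and Theorem 3.2(ii) applies. □

*Example* 3.8. Join every node of a chordless cycle $V_1$ of length $2k+1\ge5$ to every node of a clique $V_2$ with at least three nodes. Call a node set independent if it induces no triangle. For unit weights, the maximal points of $D$ are $(2k+1,0)$, $(k,1)$, and $(0,2)$. Inequality (1) does not define a facet, since $\mathcal J$ contains only pairs.

Now choose $j\in V_2$ and take $A_1=V_1$, $B_1=\{j\}$, $B_2=V_2$, $\lambda_1=\mu_1=1$, and $\mu_2=k$. We obtain

$$x(V_1)+(k+1)x_j+k\,x(V_2\setminus\{j\})\le2k+1.$$

The levels $0,k,2k+1$ interlace the breakpoint $k$. The maximum stable sets of the cycle, each taken together with $j$, verify the hypothesis of Corollary 3.7 for $V_1$. The pairs $\{j,j'\}\subseteq V_2$ verify it for the other two blocks. Hence the inequality defines a facet.

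Next we build $H$ from given facets. Take $m+n$ node-disjoint hypergraphs, each with a nontrivial facet-defining inequality, and let $a$ collect their coefficients. Use the node sets of the first $m$ as the blocks of $V_1$ and those of the other $n$ as the blocks of $V_2$. Let $\alpha_k$ and $\beta_l$ be the partial sums of the right-hand sides. Choose a set $D'\subseteq\mathbb R^2_+$ that is closed downward and contains $(\alpha_m,0)$ and $(0,\beta_n)$. Declare $I$ independent in $H$ if its intersection with each block is independent in the corresponding hypergraph and $(a(I_1),a(I_2))\in D'$. Then $r_a(A_k)=\alpha_k$ and $r_a(B_l)=\beta_l$.

**COROLLARY 3.9.** *For this hypergraph and these chains, a staircase inequality with $u_m,w_n\in T$ defines a facet if and only if it is interlaced.*

*Proof.* By (4), a tight set of level $u_m$ has maximum weight in every block of $V_1$. Its part in such a block may be replaced by any other independent set of that weight. These sets span a facet of the polytope of the block. The level $w_n$ serves in the same way for $V_2$. Apply Corollary 3.7. □

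*Example* 3.10. Let $m=1$, and let the facet on $V_1$ have right-hand side $n$ and a left-hand side that takes all values $0,1,\dots,n$. The stable set inequality of a wheel with a rim of length $2n+1$ is an example. On the blocks $C_1,\dots,C_n$ of $V_2$ take any facets with right-hand sides $\rho_1<\dots<\rho_n$. Let $D'$ be the downward closure of the points $(n-l,\beta_l)$, $0\le l\le n$. Then

$$\sum_{i\in V_1}a_ix_i+\sum_{l=1}^n\frac1{\rho_l}\sum_{j\in C_l}a_jx_j\le n$$

is a staircase inequality with levels $0,\dots,n$ and breakpoints $1,\dots,n-1$. It therefore defines a facet.

## 4. All facets for cardinality compositions of two matroids

Let $M_1$ and $M_2$ be matroids on $V_1$ and $V_2$, and let $D\subseteq\mathbb Z^2_+$ be closed downward. Their *cardinality composition* $H$ has as independent sets those $I$ for which $I_1$ is independent in $M_1$, $I_2$ is independent in $M_2$, and $(|I_1|,|I_2|)\in D$. No convexity of $D$ is required.

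By truncating the matroids and discarding unused points, we assume that $M_i=H(V_i)$ and that $D$ is the set of section 3.1 for unit weights. The matroids have no loops, since singletons are independent. All weights in this section are equal to one.

### 4.1. The complete description

Let $M$ be a loopless matroid on $W$, and let $\emptyset=A_0\subset\dots\subset A_m$ be a chain with ranks $\alpha_k$. Call an independent set $S$ *greedy* if $|S\cap A_k|=\min\{|S|,\alpha_k\}$ for all $k$. By extending bases along the chain, one finds greedy sets of every size up to $r(W)$.

Now suppose that the $A_k$ are flats. The minor $M^k=(M|A_k)/A_{k-1}$ is then a loopless matroid of rank $\alpha_k-\alpha_{k-1}$ on the $k$th block. The chain is *admissible* for a set $Q\subseteq\{0,\dots,r(W)\}$ if both of the following hold:

(A1) for each $k$, the matroid $M^k$ is connected or some $p\in Q$ satisfies $\alpha_{k-1}<p<\alpha_k$;

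(A2) $A_m=W$ or some $p\in Q$ satisfies $p>\alpha_m$.

A matroid with one element counts as connected.

**LEMMA 4.1.** *Consider a chain of flats and a set $Q$ as above.*

(i) *If the chain is not admissible, then some $e\ne0$ satisfies $e(S)=0$ for all greedy $S$ with $|S|\in Q$.*

(ii) *Suppose that the chain is admissible and that $Q$ contains a number larger than $\alpha_{m-1}$. For distinct nodes $i,j$ of one block, there are greedy sets $S,S'$ with $|S|=|S'|\in Q$ and $\chi^S-\chi^{S'}=\chi^i-\chi^j$. Moreover, every node outside $A_m$ lies in a greedy set with size in $Q$.*

*Proof.* (i) If (A2) fails, all the greedy sets in question lie in $A_m$, and we take $e=\chi^j$ with $j\notin A_m$. If (A1) fails for $k$, then $M^k$ is a direct sum of matroids on nonempty sets $C'$ and $C''$, with positive ranks $\rho'$ and $\rho''$. Each greedy set with size in $Q$ meets the block in the empty set or in a basis of $M^k$. We take $e=\rho''\chi^{C'}-\rho'\chi^{C''}$.

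(ii) Let $i$ and $j$ lie in the $k$th block. Choose $p\in Q$ strictly between $\alpha_{k-1}$ and $\alpha_k$ if possible. Otherwise $M^k$ is connected, and we can choose $p\in Q$ with $p\ge\alpha_k$. Put $h=\min\{p,\alpha_k\}-\alpha_{k-1}\ge1$, and let $M'$ be the truncation of $M^k$ to rank $h$.

Some circuit $Z$ of $M'$ contains $i$ and $j$. In the second case this holds because $M'=M^k$ is connected. In the first case, either $i$ and $j$ are parallel, or $\{i,j\}$ extends to an independent set of $M^k$ of size $h+1$, which is a circuit of $M'$. Extend $Z\setminus\{j\}$ to a basis $X$ of $M'$. Then $X'=(X\setminus\{i\})\cup\{j\}$ is also a basis.

Take a greedy set of size $p$, and replace its part in the $k$th block by $X$ or by $X'$. Its part in $A_{k-1}$ is a basis of $A_{k-1}$, so its new part in $A_k$ is independent. If $p\le\alpha_k$, this part is the whole set. If $p>\alpha_k$, we have exchanged one basis of $A_k$ for another, which preserves independence. The two resulting sets are therefore greedy, as required.

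Finally, let $j\notin A_m$. Take a greedy basis of the flat $A_m$, add $j$, and extend to an independent set of a size $p\in Q$ given by (A2). This set is greedy. □

A *contact* of a staircase inequality is a point $(p,q)\in D$ with $f(p)+g(q)=\gamma$. Let $Q_1$ and $Q_2$ be the sets of first and second coordinates of the contacts. By Theorem 3.1, the tight sets of a cardinality composition are exactly the unions of two greedy sets whose sizes form a contact. In particular $T=f(Q_1)$, so interlacing can be read from $D$, the ranks, and the multipliers.

**THEOREM 4.2.** *Let $H$ be a cardinality composition of $M_1$ and $M_2$. Up to positive scaling, the nontrivial facet-defining inequalities of $P(H)$ are exactly the following:*

(i) *$x(A)\le r(A)$, where $A$ is a nonempty flat of $M_1$, $M_1|A$ is connected, and $(r(A),1)\in D$;*

(ii) *$x(B)\le r(B)$, where $B$ is a nonempty flat of $M_2$, $M_2|B$ is connected, and $(1,r(B))\in D$;*

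(iii) *the interlaced staircase inequalities with unit weights whose two chains consist of flats and are admissible for $Q_1$ and $Q_2$, respectively.*

*Proof.* By a theorem of Edmonds [5] (see [11, Chapter 40]), the nontrivial facets of the independent set polytope of a loopless matroid are given by the rank inequalities of its nonempty connected flats. A node of $V_2$ lies in a tight set of $x(A)\le r(A)$ exactly when $(r(A),1)\in D$. So Lemma 2.2 shows that (i) lists the nontrivial facets supported on $V_1$. By symmetry, (ii) lists those supported on $V_2$.

Now let $cx\le\gamma$ define a facet whose support meets both parts. Decomposing $c\ge0$ by its level sets gives

$$c=\sum_{k=1}^m\lambda_k\chi^{A_k}+\sum_{l=1}^n\mu_l\chi^{B_l},$$

with two chains of nonempty sets and positive multipliers. Define $f$ and $g$ as in section 3.1. The bound $c(I)\le f(|I_1|)+g(|I_2|)$ does not require the ranks to increase strictly, and unions of greedy sets attain it at every point of $D$. Hence $\gamma=\max_{(p,q)\in D}(f(p)+g(q))$.

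Replace each $A_k$ and $B_l$ by its closure. This gives a vector $c'\ge c$ with the same functions $f$ and $g$, so $c'x\le\gamma$ is valid. Consequently $(c'-c)(I)=0$ for every tight set $I$ of $cx\le\gamma$, and Remark 2.1 gives $c'=c$. Thus both chains consist of flats, and their ranks increase strictly. The inequality is therefore a staircase inequality. It is interlaced by Theorem 3.2(i). Its chains are admissible by Lemma 4.1(i) and Remark 2.1.

Conversely, take an inequality as in (iii). We have $\max T>u_{m-1}$. For $m\ge2$ this follows from (2), and for $m=1$ it follows from $t_1>t_0\ge0=u_0$. Hence $Q_1$ contains a number larger than $\alpha_{m-1}$. In the same way $\min T<w_{n-1}$, so $Q_2$ contains a number larger than $\beta_{n-1}$. Lemma 4.1(ii) now applies to both chains.

Let $i$ and $j$ be distinct nodes of one block. Complete the sets $S$ and $S'$ of the lemma to tight sets by adding one common greedy set of the other part. The two tight sets have the same level, so $\chi^i-\chi^j\in L$. If $j\notin A_m\cup B_n$, the lemma gives a tight set $I\ni j$. Since $c_j=0$, the set $I\setminus\{j\}$ is tight and has the same level, so $\chi^j\in L$. These vectors span a space of dimension $|V|-m-n$. The inequality is rigid, and Theorem 3.2(ii) completes the proof. □

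The chains of an inequality in (iii) are its level sets, so each facet is listed once, up to scaling. The multipliers can be recovered from finite data. Choose $m+n$ contacts whose levels satisfy (2), and apply the argument for (7) to these levels only. It shows that the linear equations $f(p)+g(q)=\gamma$ at these contacts determine $(\lambda,\mu,\gamma)$ up to scaling.

### 4.2. Distinct coefficients and sequential lifting

The bound of [3] on the number of distinct coefficients can be linear in $|V|$ for cardinality compositions. For example, take free matroids on $k$ and $2k$ nodes with the rule $2p+q\le2k$. The maximal independent sets have $k+1$ different sizes, so at least $k+1$ matroids are needed to cover them. Interlacing gives a sublinear bound for every rule.

**THEOREM 4.3.** *If $H$ is a cardinality composition of two matroids, then every facet-defining inequality of $P(H)$ has at most $1+\frac32|V|^{2/3}$ distinct nonzero coefficients.*

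*Proof.* By Theorem 4.2 it suffices to bound $m+n$ for an interlaced staircase inequality. Let $t_0,\dots,t_{N+1}$ satisfy (2). The functions $f$ and $g$ are strictly increasing on $[0,\alpha_m]$ and $[0,\beta_n]$. For $t\in[t_0,t_{N+1}]$, define $p(t)$ and $q(t)$ in these intervals by $f(p(t))=t$ and $g(q(t))=\gamma-t$. Both are integers when $t$ is a level. Hence

$$\xi_i=p(t_i)-p(t_{i-1}),\qquad \eta_i=q(t_{i-1})-q(t_i)\qquad(1\le i\le N+1)$$

are positive integers, and their total is at most $|V|$.

By the concavity of $f$ and $g$, the ratio $p'(t)/|q'(t)|$ is a nondecreasing step function that jumps at every breakpoint. Its mean over $[t_{i-1},t_i]$, weighted by $|q'|$, is $\xi_i/\eta_i$. By (2) there is a jump in $(t_{i-1},t_{i+1})$, so $\xi_i/\eta_i<\xi_{i+1}/\eta_{i+1}$. Thus the $m+n-1$ pairs $(\xi_i,\eta_i)$ are distinct.

For any $\sigma>0$, at most $\sigma^2/2$ of these pairs have sum at most $\sigma$, and at most $|V|/\sigma$ have a larger sum. Taking $\sigma=|V|^{1/3}$ gives the bound. □

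Suppose that a facet $F$ of $P(H)$ is obtained by sequential lifting from a facet of a face in which some variables are fixed. The last step releases a variable $x_j$ from a value $\varepsilon\in\{0,1\}$, and $F\cap\{x_j=\varepsilon\}$ is a facet of $P(H)\cap\{x_j=\varepsilon\}$. The next theorem excludes this for all $j$ and $\varepsilon$. In particular, its facets are not given by [6, Theorems 3.2 and 3.3] for any partition of $V$.

**THEOREM 4.4.** *For every integer $k\ge3$ there is a cardinality composition $H$ of two free matroids with $|V|\le4k^3$, and a facet $F$ of $P(H)$ with at least $k^2/3-1$ distinct nonzero coefficients, such that for all $j\in V$ and $\varepsilon\in\{0,1\}$,*

$$\dim\big(P(H)\cap\{x_j=\varepsilon\}\big)=|V|-1,\qquad \dim\big(F\cap\{x_j=\varepsilon\}\big)\le|V|-3.$$

*Proof.* List the coprime pairs in $\{1,\dots,k\}^2$ as $(\xi_i,\eta_i)$, $1\le i\le s$, in increasing order of $\rho_i=\xi_i/\eta_i$. Then $s\ge4$ and $s\ge k^2\big(1-\sum_{h\ge2}h^{-2}\big)\ge k^2/3$. Define a path with vertices $\pi_i=(p_i,q_i)$ by

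$$\pi_0=\Big(0,\,2\sum_{i=1}^s\eta_i\Big),\qquad \pi_i=\pi_{i-1}+2(\xi_i,-\eta_i).$$

Let $\omega_i=(\pi_{i-1}+\pi_i)/2$, which is an integer point. Take $|V_1|=p_s$ and $|V_2|=q_0$, so that $|V|\le4k^3$. Let $D$ be the downward closure of the $s+1$ points

$$\pi_0,\ \omega_1,\ \pi_2,\ \omega_4,\ \omega_5,\dots,\ \omega_s,\ \pi_s. \tag{8}$$

Put $\kappa_1=\kappa_2=1$ and $\kappa_i=\rho_2/\rho_3<1$ for $i\ge3$. Let $f(0)=g(0)=0$, let $f$ have slope $\kappa_i$ on $[p_{i-1},p_i]$, and let $g$ have slope $\kappa_i\rho_i$ on $[q_i,q_{i-1}]$. We have

$$\kappa_1\rho_1<\kappa_2\rho_2=\kappa_3\rho_3<\kappa_4\rho_4<\dots<\kappa_s\rho_s.$$

So $f$ and $g$ are concave and strictly increasing, with $m=2$ and $n=s-1$ linear pieces. Choose nested sets whose sizes are the right endpoints of the pieces. As multipliers take the differences of consecutive slopes, followed by the last slope. This gives a staircase inequality with $s-1$ distinct coefficients on $V_2$.

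The sum $f(p)+g(q)$ is constant along the path, so the contacts are exactly the points (8). Let $t_0<\dots<t_s$ be their levels. The breakpoints are $z_i=f(p_i)$ for $1\le i\le s-1$. They satisfy $t_1<z_1<t_2=z_2$, and $t_{i-1}<z_i<t_i$ for $i\ge3$. Hence (2) holds.

Every linear piece of $f$ or $g$ has the corresponding coordinate of a contact in its interior. For $f$ these contacts are $\omega_1$ and $\omega_4$. For $g$ they are $\omega_1,\pi_2,\omega_4,\dots,\omega_s$. Also $A_m=V_1$ and $B_n=V_2$, and all sets are flats in a free matroid. By Theorem 4.2 the inequality defines a facet $F$.

Every pair of nodes is independent, which gives the first dimension formula. The only tight set of level $0$ is $V_2$, and the only tight set of level $\gamma$ is $V_1$. One of these two sets satisfies $x_j=\varepsilon$ and the other does not. So $F\cap\{x_j=\varepsilon\}$ is nonempty, and its vertices have at most $m+n-1$ levels. Restricted to these levels, the map $\Phi$ from the proof of Theorem 3.2 has a kernel of dimension at least two. The equation $x_j=\varepsilon$ lies outside this kernel, because every block has at least two nodes and so $\chi^j\notin U$. Thus $F\cap\{x_j=\varepsilon\}$ satisfies three independent equations. □

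*Example* 4.5. The construction works for any $s\ge4$ pairs of positive integers with distinct ratios. For $(1,2),(1,1),(2,1),(3,1)$ it gives $|V_1|=14$ and $|V_2|=10$. The maximal points of $D$ are $(0,10)$, $(1,8)$, $(4,4)$, $(11,1)$, and $(14,0)$. With $y$ denoting the variables of $V_2$, the inequality

$$2\sum_{i=1}^4x_i+\sum_{i=5}^{14}x_i+3\sum_{j=1}^2y_j+2\sum_{j=3}^6y_j+\sum_{j=7}^{10}y_j\le18$$

has levels $0,2,8,15,18$ and breakpoints $4,8,12$. It defines a facet that cannot be obtained by sequential lifting.

## 5. Conclusion

Inequality (1) is a staircase inequality with one block in each part. With more blocks, the coefficients inside the blocks are controlled by rigidity, and the ratios between blocks are controlled by interlacing. For cardinality compositions of two matroids, rigidity reduces to connectivity of minors and the positions of the contacts. This yields all facets.

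Several questions remain open. For an arbitrary hypergraph, Theorem 3.2 does not decide the case of an interlaced inequality that is not rigid and has more than $m+n$ levels. Our argument also depends on having two parts, since a single number then determines the weight of a tight set in every block. We do not know a comparable criterion for three parts. Finally, a combinatorial separation algorithm for the inequalities of Theorem 4.2 would make them easier to use in cutting-plane methods.
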